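# Calculating Normalized Maximum Likelihood for Convex Functions and Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalizing term of the normalized maximum likelihood (NML) code length can be obtained by integrating the so-called g-function over the parameter space. Suzuki, Fukuzawa and Yamanishi justified this method for continuous models with finitely many parameters. We carry it out for two infinite-dimensional models. For convex Lipschitz functions in Gaussian white noise, we obtain the g-function and the model complexity in closed form at every noise level. For log-concave densities on the line, with location and scale in a compact range, we prove that the minimax regret for $N$ observations is asymptotic to $\frac56(675\varpi^4N)^{1/5}\approx6.63\,N^{1/5}$ nats, where $\varpi$ is the lemniscate constant. This follows from a nonparametric counterpart of Rissanen's formula. It also shows that, under the NML distribution, the fitted density takes the shape $\cos^{3/2}x$. The calculation rests on a renewal property of the fibres of the maximum likelihood estimator.

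## I. Introduction

The minimum description length principle compares statistical models by the length of the code that each gives to the data. For a class $\mathcal A$ of densities, the **normalized maximum likelihood (NML)** code length is the negative maximized log-likelihood plus the logarithm of the **model complexity (MC)**

$$\mathrm{Comp}_N(\mathcal A)=\int_{\mathbb R^N}\sup_{f\in\mathcal A}\prod_{i=1}^N f(x_i)\,dx .$$

This logarithm is also the minimax regret of $\mathcal A$ under logarithmic loss [2].

For parametric models there are two main ways to evaluate it. Rissanen's formula [3] gives its asymptotics in terms of the Fisher volume. The method of [4], [5] gives its exact value by sorting the data according to the maximum likelihood estimator (MLE) $\hat\theta$. In the form proved for continuous models by Suzuki, Fukuzawa and Yamanishi [1], it reads

$$\int p_{\hat\theta(x)}(x)\,v(\hat\theta(x))\,dx=\int g(\theta)\,v(\theta)\,d\theta. \tag{1}$$

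Here $v\ge0$ is an arbitrary weight, called the **luckiness**. The **g-function** $g(\theta)$ is the density of the MLE at $\theta$ when $\theta$ is also the true parameter. Lau and Choi [6] study non-smooth versions.

Maximum likelihood also works, without any tuning parameter, in some infinite-dimensional models. A leading example is the class of log-concave densities [7], [8]. Comparing this class with a parametric model by code length requires the value of its MC, including the constant. General nonparametric methods [9]–[11] determine the logarithm of the MC only up to constant factors.

Exact values are known for a few Gaussian models, because there the MC is the generating function of the intrinsic volumes [11]. These were computed for monotone functions by Gao and Vitale [12], and for several first-order Sobolev balls by Kabluchko and Zaporozhets [13]. Those calculations involve Brownian motion. Convexity leads instead to integrated Brownian motion [14], which is not Markov. The closest exact results we know for that process give the time of its maximum [15] and the mean perimeter and area of its planar convex hull [16].

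We therefore ask: **can the MC of convex and log-concave models be calculated, constants included?**

We show that it can. The convex MLE is piecewise linear. At each of its knots, the twice integrated residual has the same height and zero slope. Height and slope together are Markov, so the integral over a fibre of the MLE breaks into one factor for each gap between knots.

Our contributions are the following.

- We calculate the MC of convex Lipschitz functions in white noise exactly (Theorems 5 and 6). This gives all intrinsic volumes of the class.
- We prove that the logarithm of the MC near a log-concave density $f=e^{-\varphi}$ is governed by $\frac53\int(\frac{25}{128}Nf\,\varphi''^2)^{1/5}dx$ (Theorem 7).
- We maximize this functional. This yields the sharp minimax regret of the log-concave class and its unique least favourable shape (Proposition 8 and Theorem 9).

Section II gives definitions, and Section III explains why existing derivations do not reach these results. Section IV presents the renewal idea. Section V states and proves the main results. The appendices prove the supporting statements.

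## II. Notation and Definitions

### A. Notation

Logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line. We put

$$c_*=\frac53\Big(\frac{25}{128}\Big)^{1/5}=1.2022\ldots,\qquad \varpi=\int_0^{\pi/2}\frac{dx}{\sqrt{\cos x}}=2.6220\ldots$$

All classes are taken to be Borel, so their likelihood suprema are universally measurable.

### B. Log-concave densities and luckiness

Let $\mathcal F$ be the set of upper semicontinuous log-concave densities on $\mathbb R$, with the $L^1$ metric. Write $m(f)$ and $\sigma(f)$ for the mean and standard deviation, and put $\mathcal F_\Omega=\{f:(m(f),\sigma(f))\in\Omega\}$.

We use the following standard facts [17], [8, Sec. 3]. If $f_n\to f$, then the means and variances converge, and $\log f_n\to\log f$ locally uniformly in the interior of the support of $f$. If $\Omega\subset\mathbb R\times(0,\infty)$ is compact, so is $\mathcal F_\Omega$.

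For $N\ge2$ distinct observations, the MLE $\hat f$ over $\mathcal F$ exists, is unique, and is supported on their convex hull [7]. The MC is invariant under affine changes of variable, and it is infinite for the whole of $\mathcal F$. Following [1], we define the **luckiness MC**

$$\mathrm{Comp}_{N,v}=\int\prod_{i=1}^N\hat f(x_i)\;v\big(m(\hat f),\sigma(\hat f)\big)\,dx .$$

Normalizing the integrand gives the **luckiness NML distribution**.

For $f=e^{-\varphi}\in\mathcal F$, define

$$J(f)=\int_{\{f>0\}}\big(f\,\varphi''^{\,2}\big)^{1/5}dx,$$

where $\varphi''$ is the almost everywhere second derivative. This functional is affine invariant. Proposition 8 shows that it is bounded.

### C. Gaussian and Poisson model complexities

Let $\xi$ be the isonormal process on a separable Hilbert space. The MC of the Gaussian location model with means in $\Psi$ is

$$W(\Psi)=\mathbb E\sup_{\psi\in\Psi}\exp\big(\xi(\psi)-\tfrac12\|\psi\|^2\big),$$

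with the supremum taken over a countable dense subset. We write $W(\Psi;\lambda)$ when the space is $L^2(\lambda\,dx)$. The MC of the Poisson processes on an interval $I$ with intensities in $\mathcal L$ is

$$S(\mathcal L)=\sum_{n\ge0}\frac1{n!}\int_{I^n}\sup_{\lambda\in\mathcal L}e^{-\int\lambda}\prod_{i=1}^n\lambda(x_i)\,dx .$$

Both quantities are at least $1$, monotone, and subadditive over unions. The first is multiplicative over orthogonal sums, and the second over products of classes on disjoint intervals.

**Lemma 1.** *The functional $W$ is translation invariant and does not increase under contractions. A segment of length $L$ has $W=1+L/\sqrt{2\pi}$. Moreover, $W(\frac12(\Psi+\Psi'))^2\ge W(\Psi)W(\Psi')$.*

*Proof.* In $\mathbb R^d$ we have $W(\Psi)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,\Psi)^2/2}dx$. This gives translation invariance and the value for a segment. With the Prékopa–Leindler inequality, it also gives the last assertion. The contraction property is [11, Thm. 1.2]. The infinite-dimensional case follows by exhausting with finite sets. ∎

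### D. Convex functions in white noise

Let $\mathcal C_s\subset L^2[0,1]$ consist of the convex functions with mean zero and slopes in $[0,s]$. Put

$$h_t(x)=(x-t)_+-\tfrac12(1-t)^2,\qquad u_\mu=\int h_t\,\mu(dt).$$

The map $\mu\mapsto u_\mu$ is a bijection from the set $\mathcal M_s$ of measures of mass $s$ on $[0,1]$ onto $\mathcal C_s$.

The process $Y(t)=\xi(h_t)$ is continuously differentiable, and $Y'$ is a standard Brownian bridge. The log-likelihood ratio

$$\Lambda(\mu)=\int Y\,d\mu-\tfrac12\|u_\mu\|^2$$

is weakly continuous and strictly concave on $\mathcal M_s$. Its unique maximizer $\hat\mu$ is the MLE, and $W(\mathcal C_s)=\mathbb E e^{\Lambda(\hat\mu)}$. By the first-order condition, a measure $\mu$ is the MLE exactly when it is carried by the maximizers of the **residual** $t\mapsto Y(t)-\langle h_t,u_\mu\rangle$. We call the atoms of $\mu$ its **knots**.

For $t=(t_0<\dots<t_k)$, define the gaps $\ell_0=t_0$, $\ell_i=t_i-t_{i-1}$ for $1\le i\le k$, and $\ell_{k+1}=1-t_k$. Let $\mathsf S_k$ be the set of $t$ with all gaps positive. Let

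$$D_t(Y)=\big(Y(t_i)-Y(t_{i-1})\big)_{i=1}^k ,$$

and let $G(t)$ be its covariance matrix. It is the Gram matrix of the functions $h_{t_i}-h_{t_{i-1}}$. The weights $w_0,\dots,w_k>0$ with sum $s$ form a simplex $\Sigma_k$, equipped with $dw=dw_1\cdots dw_k$. Empty determinants and products equal $1$.

## III. Limitation of Existing Derivations

### A. Derivation by the coarea formula

The proof of (1) in [1] requires a Lipschitz estimator with values in a fixed $\mathbb R^K$. In our models the number of knots depends on the data.

Fixing that number does not remove the difficulty. A knot is a zero of the derivative of the residual. The Jacobian for its position would therefore contain $Y''$, which is white noise and has no pointwise values.

A fibre of the MLE is also subject to a global inequality: the residual must stay below its value at the knots. The probability of this event is part of the g-function and has to be calculated.

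### B. Derivation by metric entropy

The Hellinger entropy of standardized log-concave densities has order $\varepsilon^{-1/2}$ [8]. This gives the upper bound $CN^{1/5}$ for the logarithm of the MC (Lemma 10).

However, at the critical radius $N^{-2/5}$, the entropy and the bound for a single ball both have order $N^{1/5}$. A covering argument controls each only up to a constant factor. We use such bounds only for parts of the model whose contribution is negligible.

## IV. Key Idea: Renewal at the Knots

We first confine the knots to a grid, where the decomposition into fibres is elementary. We then let the mesh tend to zero.

### A. The g-function on a grid

Let $\mathbb T_n=\{0,1/n,\dots,1\}$. Let $\hat\mu_n$ maximize $\Lambda$ among the measures in $\mathcal M_s$ carried by $\mathbb T_n$. For grid points $t_0<\dots<t_k$, put

$$\tau^{(n)}(t)=\frac{\Pr\big(Y\le Y(t_0)\text{ on }\mathbb T_n\ \big|\ D_t(Y)=0\big)}{(2\pi)^{k/2}\sqrt{\det G(t)}} .$$

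**Lemma 2.** *For measurable $v\ge0$,*

$$\mathbb E\big[e^{\Lambda(\hat\mu_n)}v(\hat\mu_n)\big]=\sum_k\sum_t\det G(t)\,\tau^{(n)}(t)\int_{\Sigma_k}v\Big(\sum_iw_i\delta_{t_i}\Big)dw .$$

*Proof.* On the grid, $Y(t)=\langle x,h_t\rangle$ for a standard Gaussian vector $x$ in the span of the $h_t$. The fit $u_{\hat\mu_n}$ is the projection of $x$ onto the simplex with vertices $sh_t$. The density of $x$ multiplied by $e^{\Lambda(\hat\mu_n)}$ equals the Gaussian density at $x-u_{\hat\mu_n}$.

Consider the open face with knots $t$. The fibre over each of its points is a translate of one cone, orthogonal to the face. This cone consists of the $r$ for which $\langle r,h_\cdot\rangle$ attains its grid maximum at every $t_i$. The integral of the Gaussian density over it is $(2\pi)^{-k/2}$ times the conditional probability in $\tau^{(n)}(t)$. The volume element of the face is $\sqrt{\det G(t)}\,dw$. Multiplying the two gives the result. ∎

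### B. The renewal formula

The number $\tau^{(n)}(t)$ measures the paths with tied maxima at $t_0,\dots,t_k$. In the limit, $(Y,Y')$ is in the same state at all these times, so the gaps decouple. The weight of an inner gap is found by joining its ends into a circle, on which the maximum is uniformly located.

**Theorem 3 (renewal formula).** *For every continuous $F$ with compact support in $\mathsf S_k$,*

$$\lim_{n\to\infty}\sum_tF(t)\tau^{(n)}(t)=\int F\tau_k\,dt,\qquad \tau_k(t)=\frac{\sqrt\pi}{\Gamma(1/4)^2}(\ell_0\ell_{k+1})^{-3/4}\prod_{i=1}^k\frac{\ell_i^{-5/2}}{\sqrt{2\pi}} .$$

The proof is in Appendix A. The case $k=0$ recovers the law of the time of the maximum found in [15]. The proof adapts two classical ideas: splitting a Markov path at an extremum [18] and shifting a bridge cyclically [19]. The exponent $1/4$ that arises in it is the persistence exponent of McKean and Sinai [20].

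### C. Separation of the knots

Theorem 3 says nothing about knots that merge as the grid is refined. We exclude them by Gaussian integration by parts, a device used for shape constraints by Meyer and Woodroofe [21].

**Lemma 4.** *Let $\ell^{(n)}_{\min}$ be the smallest gap of $\hat\mu_n$, including the two end gaps. Then $\lim_{\delta\downarrow0}\limsup_n\Pr(\ell^{(n)}_{\min}\le\delta)=0$.*

*Proof.* Almost everywhere, the derivative of $x\mapsto u_{\hat\mu_n}$ is the orthogonal projection $\Pi$ onto the directions of the selected face. Hence, for any orthogonal projection $A$ of $L^2[0,1]$,

$$\mathbb E\operatorname{tr}(A\Pi)=\mathbb E\int\xi(Ah_t)\,\hat\mu_n(dt).$$

Let $1/\delta\ge16$ be an integer. Consider the intervals $I\subset[0,1]$ of length $16\delta$ with endpoints in $\delta\mathbb Z$. Let $A_I$ project onto the functions that are supported in $I$ and orthogonal there to affine functions.

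We have $A_Ih_t=0$ unless $t$ is interior to $I$, which holds for at most $16$ intervals. By scaling, $\delta^{-3/2}\sup_t|\xi(A_Ih_t)|$ has a fixed law with finite fourth moment. The expected maximum of these variables over $I$ is thus at most $C\delta^{-1/4}$. Therefore

$$\sum_I\mathbb E\operatorname{tr}(A_I\Pi)\le Cs\,\delta^{5/4}. \tag{2}$$

Suppose that there are knots $t<t'\le t+\delta$. Let $r$ equal $0$ before $t$, equal $1$ after $t'$, and be linear in between. Then $r-\int r$ lies in the range of $\Pi$, so

$$\operatorname{tr}(A_I\Pi)\ge\|A_Ir\|^2\big/\|r-\textstyle\int r\|^2 .$$

If $[t,t']\subset[\delta,1-\delta]$, choose $I\supset[t-\delta,t'+\delta]$. Every affine function has squared distance at least $c\delta$ from $r$ on $I$, so the trace is at least $c\delta$.

If $t<\delta$, take $I=[0,16\delta]$. The function $1-r$ is supported in $[0,2\delta]$. Its projection onto the affine functions on $I$ has squared norm at most $4\|1-r\|_1^2/|I|\le\frac12\|1-r\|^2$. The trace is then at least $1/2$. The case $t'>1-\delta$ is symmetric.

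By (2), an inner gap of length at most $\delta$ occurs with probability at most $Cs\delta^{1/4}$, uniformly in $n$.

It remains to treat the end gaps. Compactness and uniqueness give $\hat\mu_n\to\hat\mu$ weakly. The residuals therefore converge uniformly, and every limit point of knots maximizes the limiting residual. Scaling and the zero–one law give

$$\limsup_{t\downarrow0}t^{-3/2}\big(Y(t)-Y(0)\big)=\infty\quad\text{a.s.}, \tag{3}$$

whereas $\langle h_t-h_0,u_{\hat\mu}\rangle=O(t^2)$. So $0$ is almost surely not a maximizer. The same holds for $1$. ∎

## V. Main Results

We first give the g-function of the convex model and integrate it. We then use the result as a local model for log-concave densities.

### A. Convex functions

**Theorem 5 (g-function).** *For every measurable $v\ge0$ on $\mathcal M_s$,*

$$\mathbb E\big[e^{\Lambda(\hat\mu)}v(\hat\mu)\big]=\sum_{k\ge0}\int_{\mathsf S_k}\int_{\Sigma_k}g_k(t)\,v\Big(\sum_iw_i\delta_{t_i}\Big)dw\,dt,\qquad g_k=\tau_k\det G .$$

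*Proof.* It suffices to treat bounded, weakly continuous $v$. Insert in Lemma 2 the cutoff $\min\{1,(\ell_{\min}/\delta-1)_+\}$, where $\ell_{\min}$ is the smallest gap. Only finitely many $k$ remain. By Theorem 3, the right side converges to the asserted expression with the same cutoff.

Since $\Lambda\le s\max Y$, inserting the cutoff changes the left side by at most

$$\|v\|_\infty\big(\mathbb Ee^{2s\max Y}\big)^{1/2}\Pr\big(\ell^{(n)}_{\min}\le2\delta\big)^{1/2}.$$

Without the cutoff, the left side converges to $\mathbb E[e^{\Lambda(\hat\mu)}v(\hat\mu)]$ by dominated convergence. Now let $\delta\downarrow0$, using Lemma 4 and monotone convergence. ∎

**Theorem 6 (MC formula for convex functions).** *For every $s>0$,*

$$W(\mathcal C_s)=\sum_{k=0}^\infty\frac{\Gamma(3/2)}{k!\;\Gamma\big(\frac{3k+3}2\big)}\Big(\frac{5s}{12\sqrt2}\Big)^k. \tag{4}$$

*As $s\to\infty$,*

$$\log W(\mathcal C_s)=c_*s^{2/5}-\log\big(c_*s^{2/5}\big)+\log\tfrac{\sqrt5}6+o(1). \tag{5}$$

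**Example.** Observe $dX=u\,dt+N^{-1/2}dB$ on $[0,1]$, where $B$ is Brownian motion. Let $u$ be convex and $L$-Lipschitz, with mean in an interval of length $R$. By Lemma 1, the MC is exactly $(1+R\sqrt{N/2\pi})\,W(\mathcal C_{2L\sqrt N})$.

**Remark.** The coefficient of $(s/\sqrt{2\pi})^k$ in $W(\mathcal C_s)$ is the $k$th intrinsic volume of $\mathcal C_1$ [11]. Thus

$$V_k(\mathcal C_1)=\frac{\Gamma(3/2)}{k!\,\Gamma(\frac{3k+3}2)}\Big(\frac{5\sqrt\pi}{12}\Big)^k .$$

*Proof of Theorem 6.* Let $e_0,\dots,e_k$ be the piecewise linear hat functions at the knots, extended as constants on the end gaps. Let $M$ be their Gram matrix.

The functions $(h_{t_{i-1}}-h_{t_i})/\ell_i$ are the centred versions of $e_i+\dots+e_k$, and $e_0+\dots+e_k=1$. Hence $\det G=\det M\prod_{i=1}^k\ell_i^2$.

Let $p_i$ be the Gram determinant of $e_0,\dots,e_i$ in $L^2[0,t_i]$, and let $q_i$ be the same determinant with $e_i$ omitted. Then $(p_0,q_0)=(\ell_0,1)$. Expanding the tridiagonal determinants gives

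$$q_i=p_{i-1}+\tfrac{\ell_i}3q_{i-1},\qquad p_i=\tfrac{\ell_i}3q_i-\tfrac{\ell_i^2}{36}q_{i-1},\qquad\det M=p_k+\ell_{k+1}q_k .$$

Equivalently,

$$\det M=(1,\ \ell_{k+1})\,\mathsf T(\ell_k)\cdots\mathsf T(\ell_1)\begin{pmatrix}\ell_0\\1\end{pmatrix},\qquad\mathsf T(\ell)=\begin{pmatrix}\ell/3&\ell^2/12\\1&\ell/3\end{pmatrix}.$$

So $g_k$ extends to a homogeneous function of degree $(k-1)/2$ of the $k+2$ gaps. Integrate it against $e^{-\sum\ell_i}$ over the positive orthant, once radially and once factor by factor. This gives

$$\Gamma\big(\tfrac{3k+3}2\big)\int_{\mathsf S_k}g_k\,dt=\sqrt\pi\,2^{-k/2}\,\big(1,\ \tfrac14\big)\begin{pmatrix}1/6&1/16\\1&1/6\end{pmatrix}^k\begin{pmatrix}1/4\\1\end{pmatrix}.$$

The last vector is an eigenvector with eigenvalue $5/12$. The right side therefore equals $\Gamma(3/2)(5/(12\sqrt2))^k$. Since $\Sigma_k$ has volume $s^k/k!$, Theorem 5 with $v=1$ proves (4).

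For (5), we use Wright's asymptotic formula [22]. As $z\to\infty$,

$$\sum_k\frac{z^k}{k!\,\Gamma(\rho k+\beta)}\sim\frac{\kappa^{1/2-\beta}\,e^{(1+1/\rho)\kappa}}{\sqrt{2\pi(1+\rho)}},\qquad\kappa=(\rho z)^{1/(1+\rho)} .$$

In our case $\rho=\beta=3/2$ and $\kappa=(25s^2/128)^{1/5}$. ∎

### B. Log-concave densities

**Theorem 7 (MC formula for log-concave densities).** *Let $f_0\in\mathcal F$ and $\varepsilon>0$.*

*(a) Some neighbourhood $\mathcal N$ of $f_0$ satisfies*

$$\limsup_N N^{-1/5}\log\mathrm{Comp}_N(\mathcal N)\le c_*J(f_0)+\varepsilon.$$

*(b) Every neighbourhood of $f_0$ contains a class $\mathcal A$ of uniformly bounded densities, supported in one compact interval, such that*

$$\liminf_N N^{-1/5}\log\mathrm{Comp}_N(\mathcal A)\ge c_*J(f_0)-\varepsilon.$$

*Consequently, for every relatively compact $\mathcal A\subset\mathcal F$, all limit points of $N^{-1/5}\log\mathrm{Comp}_N(\mathcal A)$ lie between $c_*\sup_{\operatorname{int}\mathcal A}J$ and $c_*\sup_{\overline{\mathcal A}}J$.*

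**Proposition 8.** *Every $f\in\mathcal F$ satisfies $J(f)\le(108\varpi^4)^{1/5}$. Equality holds exactly for the affine images of*

$$f_*(x)=\frac3{2\varpi}\cos^{3/2}x,\qquad|x|\le\frac\pi2 .$$

**Theorem 9 (minimax regret of the log-concave class).** *Put*

$$c_{\rm LC}=\tfrac56\big(675\varpi^4\big)^{1/5}=6.631\ldots$$

*(a) If $\Omega\subset\mathbb R\times(0,\infty)$ is compact and has nonempty interior, then*

$$\log\mathrm{Comp}_N(\mathcal F_\Omega)=(c_{\rm LC}+o(1))\,N^{1/5}.$$

*(b) There are constants $Z_N$ with $\log Z_N=(c_{\rm LC}+o(1))N^{1/5}$ such that, for every $N\ge2$ and every luckiness $v$,*

$$\mathrm{Comp}_{N,v}=Z_N\iint v(m,\sigma)\,\frac{dm\,d\sigma}{\sigma^2}.$$

*(c) Suppose that the last integral is finite and positive, and let $\varepsilon>0$. There is $c>0$ such that the following holds for all large $N$. Under the luckiness NML distribution, $\hat f$ is within $L^1$ distance $\varepsilon$ of an affine image of $f_*$ with probability at least $1-e^{-cN^{1/5}}$.*

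**Example.** A normal density has $J=\sqrt5(2\pi)^{2/5}$. Its shrinking neighbourhoods in $\mathcal F$ thus have minimax regret close to $5.61\,N^{1/5}$. Uniform, exponential and Laplace densities have $J=0$.

**Remark.** The functional $J$ plays a part similar to that of the affine perimeter in Bárány's theorem on random points in convex position [23].

**Remark (limitations).** Theorem 6 is exact, whereas Theorem 9 determines only the leading term. We do not treat lower-order terms for densities, or densities in higher dimensions.

The proof of Theorem 7 uses three lemmas, which are proved in Appendix B. By [8, Thm. 8(i)], there is $\eta>0$ such that the open class $\mathcal F_0=\{f:|m(f)|<1,\ |\sigma(f)^2-1|<\eta\}$ has Hellinger $\delta$-bracketing entropy at most $C\delta^{-1/2}$ for all $\delta>0$.

**Lemma 10.** *We have $\log\mathrm{Comp}_N(\mathcal F_0)\le CN^{1/5}$. Moreover, if $\mathcal A$ lies in an affine image of $\mathcal F_0$ and $0<\theta<1$, then*

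$$S\big(\{\alpha f:f\in\mathcal A,\ 0<\alpha\le\theta N\}\big)\le(N+1)\,\mathrm{Comp}_N(\mathcal A)+o(1).$$

**Lemma 11.** *Let $\lambda>0$ be an intensity on a compact interval with $\int\lambda\le KN$. Let $\Psi$ consist of absolutely continuous functions with $\|\psi\|_\infty\le KN^{-1/3}$ and $\int|\psi'|\le KN^{-1/6}$. Put $p=1+N^{-1/7}$. Then, for $N\ge N_0(K)$,*

$$\log W(\Psi/p;\lambda)-C_KN^{4/21}\le\log S(\lambda e^\Psi)\le\log W(p\Psi;\lambda)+C_KN^{4/21}.$$

Note that $4/21<1/5$.

**Lemma 12.** *Let $\mathcal P_s$ consist of the convex functions on $[0,1]$ that vanish at both ends and have slopes in $[-s/2,s/2]$. Then $\log W(\mathcal P_s)\ge(c_*-o(1))s^{2/5}$ as $s\to\infty$.*

*Proof of Theorem 7(a).* Write $f_0=e^{-\varphi_0}$. Choose differentiability points $a<b$ of $\varphi_0$ in the interior of the support such that each tail of $f_0$ has mass less than $\varepsilon$.

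Partition $[a,b]$ at differentiability points into intervals $I_j$ of lengths $T_j$. Let $H_j=\max_{I_j}f_0$, and let $\Delta_j$ be the increment of $\varphi_0'$ over $I_j$. As the mesh tends to zero, the step functions $\Delta_j/T_j$ converge almost everywhere to $\varphi_0''$. They are bounded in $L^1$, so their $2/5$ powers are uniformly integrable. We can therefore fix a partition with

$$\sum_j\big(H_j\Delta_j^2T_j^3\big)^{1/5}<J(f_0)+\varepsilon. \tag{6}$$

Increase all $H_j$ and $\Delta_j$ slightly, keeping (6) valid.

When convex functions converge, their one-sided derivatives converge at each differentiability point of the limit. Hence there is a neighbourhood $\mathcal N$ of $f_0$ in which every $f=e^{-\varphi}$ has the following properties.

- On $I_j$, we have $|\varphi-\varphi_0|\le1$ and $f\le H_j$, and the slopes of $\varphi$ lie in a fixed interval of length $\Delta_j$.
- On each tail, $f$ has mass less than $\varepsilon$, and its normalized restriction lies in a fixed affine image of $\mathcal F_0$.

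The term $n=N$ in the definition of $S$ gives $\mathrm{Comp}_N(\mathcal N)\le e\sqrt N\,S(N\mathcal N)$. In turn, $S(N\mathcal N)$ is at most the product of the Poisson MCs of the restrictions to the tails and to the $I_j$.

For the tails, apply Lemma 10 with $\theta=1/2$ and sample size $\lceil2\varepsilon N\rceil$. They contribute at most $C(\varepsilon N)^{1/5}+O(\log N)$ to the logarithm, with an absolute constant $C$.

On $I_j$, we use Bronshtein's bound [24, Cor. 2.7.10]: uniformly bounded, uniformly Lipschitz convex functions have $\delta$-entropy $O(\delta^{-1/2})$ in the supremum norm. The functions $\varphi$ thus split into $e^{O(N^{1/6})}$ groups of diameter at most $N^{-1/3}$.

In one group, pick $\varphi_1$ and put $\lambda=Ne^{-\varphi_1}$ and $\psi=\varphi_1-\varphi$. Integration by parts gives $\int\psi'^2\le4\Delta_j\|\psi\|_\infty$, so Lemma 11 applies. By Lemma 1, replacing $\lambda$ by the constant $NH_j$ can only increase the Gaussian MC. After translating, rescaling to $[0,1]$ and separating the constant functions, we obtain

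$$W(p\Psi;\lambda)\le C\sqrt N\;W(\mathcal C_{s_j}),\qquad s_j=p\,\Delta_j\sqrt{NH_jT_j^3}.$$

Sum over the groups and multiply over $j$. By (5) and (6),

$$\limsup_NN^{-1/5}\log\mathrm{Comp}_N(\mathcal N)\le c_*\big(J(f_0)+\varepsilon\big)+C\varepsilon^{1/5}.$$

Since $\varepsilon$ is arbitrary, (a) follows. ∎

*Proof of Theorem 7(b).* Mollify $\varphi_0$, add a small multiple of $x^2$, restrict to a compact interval inside the support, and normalize. This moves $f_0$ arbitrarily little. By Fatou's lemma, it lowers $J$ arbitrarily little.

We may thus assume that $f_0$ is supported on $[a,b]$, where $\varphi_0$ is smooth and $\varphi_0''>0$. Let $\mathcal A$ consist of the densities in a small ball around $f_0$ that are supported in $[a,b]$ and bounded by $2\max f_0$. It lies in an affine image of $\mathcal F_0$.

Divide $[a,b]$ into $\lceil N^{1/6}\rceil$ intervals $I_j$ of equal length $T$. Let $l_j$ be the chord of $\varphi_0$ on $I_j$, and put $\Delta_j=T\min_{I_j}\varphi_0''$. Let $\Phi$ consist of all $\varphi$ that equal $l_j+u_j$ on each $I_j$, where $u_j$ is convex, vanishes at the ends of $I_j$, and satisfies $|u_j'|\le\Delta_j/2$.

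Every such $\varphi$ is convex, because at the common endpoint $x_j$ of $I_j$ and $I_{j+1}$ we have

$$l_j'+\Delta_j/2\le\varphi_0'(x_j)\le l_{j+1}'-\Delta_{j+1}/2 .$$

The functions $\psi=\varphi_0-\varphi$ satisfy $\|\psi\|_\infty=O(T^2)$ and $\|\psi'\|_\infty=O(T)$.

Fix $\theta<1$ and apply Lemma 11 with $\lambda=\theta Nf_0$. Since $\Phi$ is a product class, Lemma 1 gives

$$\log S(\theta Ne^{-\Phi})\ge\sum_j\log W(\mathcal P_{s_j})-O(N^{4/21}),\qquad s_j=\frac{\Delta_j}p\Big(\theta NT^3\min_{I_j}f_0\Big)^{1/2}.$$

All $s_j$ have order $N^{1/12}$. By Lemma 12 and convergence of Riemann sums, the right side is at least $(c_*-o(1))(\theta N)^{1/5}J(f_0)$.

The intensities in $\theta Ne^{-\Phi}$ have mass $(\theta+o(1))N$, and their normalizations belong to $\mathcal A$ for large $N$. Lemma 10, used with a constant between $\theta$ and $1$, therefore transfers the lower bound to $\mathrm{Comp}_N(\mathcal A)$. Letting $\theta\uparrow1$ proves (b).

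The last assertion of the theorem follows from (b) and from a finite cover of $\overline{\mathcal A}$ by the neighbourhoods in (a). ∎

*Proof of Proposition 8.* Let $x(y)$, $0<y<1$, be the quantile function of $f$, and put $Q(y)=f(x(y))$. Then $Q'(y)=-\varphi'(x(y))$, so $Q$ is positive and concave. Almost everywhere, $V:=-Q''/Q$ equals $\varphi''/f^2$ at $x(y)$. Hence

$$J(f)=\int_0^1V^{2/5}dy.$$

We use the classical ground-state substitution. For $u\in C_c^1(0,1)$,

$$\int Vu^2\le\int\frac{u^2}Q\,d(-Q')=\int u'^2-\int\Big(u'-\frac{Q'}Qu\Big)^2. \tag{7}$$

By Fatou's lemma, the inequality between the two ends extends to $u\in H_0^1(0,1)$.

Take $u=Q_*$, the function associated with $f_*$. Using $\int_0^{\pi/2}\cos^{3/2}x\,dx=\varpi/3$, we find

$$\int_0^1u'^2=\frac94\int f_*\tan^2x\,dx=\frac92,\qquad\int_0^1u^{-4/3}=\int_{-\pi/2}^{\pi/2}f_*^{-1/3}dx=2\varpi\Big(\frac{2\varpi}3\Big)^{1/3}.$$

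Hölder's inequality and (7) give

$$J(f)\le\Big(\int Vu^2\Big)^{2/5}\Big(\int u^{-4/3}\Big)^{3/5}\le(108\varpi^4)^{1/5}.$$

For $f_*$ we have $\varphi''=\frac32\cos^{-2}x$, and direct substitution gives equality. Conversely, equality forces the last integral in (7) to vanish, so $Q$ is a multiple of $Q_*$. Since $x'(y)=1/Q(y)$, the density $f$ is then an affine image of $f_*$. ∎

*Proof of Theorem 9.* (a) The interior of $\mathcal F_\Omega$ contains an affine image of $f_*$. Apply Theorem 7 and Proposition 8, noting that $c_*(108\varpi^4)^{1/5}=c_{\rm LC}$.

(b) The measure $\prod_i\hat f(x_i)\,dx$ is invariant under increasing affine maps of the data. Its image under $(m(\hat f),\sigma(\hat f))$ is therefore invariant. It is also locally finite, because Lemma 10 and a finite cover give

$$\mathrm{Comp}_{N,1_\Omega}\le\mathrm{Comp}_N(\mathcal F_\Omega)<\infty .$$

Hence it is a multiple $Z_N$ of the left Haar measure $\sigma^{-2}dm\,d\sigma$. The same inequality and (a) give the upper bound on $Z_N$.

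For the lower bound, differentiate the likelihood along $\hat f^\beta/\int\hat f^\beta$ at $\beta=1$. Together with the Gaussian entropy bound, this gives

$$\frac1N\sum_i\log\hat f(x_i)=\int\hat f\log\hat f\ge-\log\big(\sqrt{2\pi e}\,\sigma(\hat f)\big).$$

Take $\mathcal A$ from Theorem 7(b) with $f_0=f_*$. Suppose that its members are supported in $[a,b]$ and bounded by $H$. Then, for $N\ge2$,

$$\sup_{f\in\mathcal A}\prod_if(x_i)\le\prod_i\hat f(x_i)\cdot1\{m(\hat f)\in[a,b]\}\,\min\{1,\,2\pi eH^2\sigma(\hat f)^2\}.$$

The weight on the right has finite Haar integral. Thus $\mathrm{Comp}_N(\mathcal A)\le CZ_N$, which gives the lower bound.

(c) The exceptional event is invariant. Applying the Haar argument to this event shows that its probability does not depend on $v$. We may therefore take $v=1_\Omega$ with $\Omega$ as in (a).

Let $\mathcal K$ be the compact set of $f\in\mathcal F_\Omega$ at distance at least $\varepsilon$ from all affine images of $f_*$. The exceptional probability is at most $\mathrm{Comp}_N(\mathcal K)/\mathrm{Comp}_{N,1_\Omega}$. By Proposition 8, Theorem 7(a) and a finite cover,

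$$\limsup_NN^{-1/5}\log\mathrm{Comp}_N(\mathcal K)<c_{\rm LC}.$$

Together with (b), this proves (c). ∎

## VI. Conclusion

Sorting the data by the value of the MLE remains an effective way to calculate the NML code length in infinite dimensions. For convex functions in white noise, the fibres renew at the knots, and the MC is the explicit series (4). Used locally, this series determines the minimax regret of log-concave densities to leading order. It also identifies $\cos^{3/2}$ as the shape on which the NML distribution concentrates.

## Appendix A: Proof of Theorem 3

Under $P_z$, with $z=(y,v)$, let $X(t)=y+vt+\int_0^tB$, where $B$ is Brownian motion. The pair $(X,X')$ is Markov. For each $c>0$, it has a bounded continuous transition density $p_c$.

Put $\check z=(y,-v)$. Then $p_c(z,z')=p_c(\check z',\check z)$. So the measure $\mathbb L_T=\int P_z\,dz$ on paths of duration $T$ is invariant under time reversal.

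Let $q_c(z,z')$ be $p_c(z,z')$ times the probability that the bridge from $z$ to $z'$ stays negative. We use throughout that a continuous Gaussian process with nondegenerate increments has almost surely a unique maximizer on a compact set [25, Lem. 2.6].

**Step 1: splitting at the maximum.** We construct finite measures $\eta_t$, $t>0$, on $(-\infty,0)\times\mathbb R$ with the following properties.

1. $\eta_{t+c}(dz')=\int\eta_t(dz)\,q_c(z,z')\,dz'$.
2. The measure $\eta_t$ is $t^{-1/4}$ times the image of $\eta_1$ under $(y,v)\mapsto(t^{3/2}y,t^{1/2}v)$.
3. Restrict $\mathbb L_T$ to the paths whose maximum $m$ is attained at an interior time $\rho$. Put $z=(X(0)-m,-X'(0))$ and $z'=(X(T)-m,X'(T))$. Then $(\rho,m,z,z')$ has distribution $d\rho\,dm\,\eta_\rho(dz)\,\eta_{T-\rho}(dz')$.

Let $\bar X$ be the running maximum of $X$. The reflected process $(X-\bar X,X')$, which also appears in [26], is a continuous Feller process.

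Started at the origin, $X$ takes both signs at arbitrarily small times, by the zero–one law. Hence the origin is regular and instantaneous for the reflected process. Itô's theory [27] provides a local time and an excursion measure there.

Let $\eta_t$ be the distribution of the state at age $t$ under the excursion measure, restricted to excursions whose first coordinate is negative on $(0,t]$. This measure is finite. Property 1 is the Markov property of the excursion measure.

The maximum on $[0,T]$ occurs at an interior time $\rho$ exactly when an excursion starts at $\rho$ and has negative first coordinate up to age $T-\rho$. Start from $X(0)=0$, and integrate $X'(0)$ with respect to Lebesgue measure. By the compensation formula, $(\rho,z,z')$ has distribution

$$A(d\rho,dz)\,\eta_{T-\rho}(dz'),\qquad0<\rho<T,$$

where $A$ does not depend on $T$.

By scaling, the total mass is a positive multiple of $\sqrt T$. It is finite, because an interior maximum requires $|X'(0)|\le\max_{[0,T]}|B|$.

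Scaling preserves the reflected process, so it multiplies the excursion measure by a constant. Property 2 therefore holds with some exponent $-\gamma\le0$ in place of $-1/4$. The time marginal $\alpha$ of $A$ then satisfies

$$\int_0^T(T-\rho)^{-\gamma}\alpha(d\rho)=C\sqrt T\qquad\text{for all }T>0 .$$

Taking Laplace transforms gives $\gamma<1$ and $\alpha(d\rho)=C'\rho^{\gamma-1/2}d\rho$.

Time reversal exchanges $(\rho,z,z')$ with $(T-\rho,z',z)$. This forces $\gamma=1/4$. It also shows that $A(d\rho,dz)$ is a constant multiple of $d\rho\,\eta_\rho(dz)$. Multiplying all $\eta_t$ by one constant and integrating the initial height gives property 3.

**Step 2: the weights of the gaps.** For $a,b,c>0$, define

$$\mathsf e(a,c)=\int\eta_a(dz)\int q_c\big(z,(y,0)\big)\,dy,\qquad\mathsf k(a,c,b)=\iint\eta_a(dz)\,q_c(z,\check z')\,\eta_b(dz').$$

By property 1 and the Chapman–Kolmogorov equation, $\mathsf e$ depends only on $a+c$. Property 2 then gives

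$$\mathsf e(a,c)=\mathsf e_0\,(a+c)^{-3/4} \tag{8}$$

for a constant $\mathsf e_0$.

To find $\mathsf k$, put $\ell=a+b+c$. On the circle of length $\ell$, consider the loop measure obtained by integrating the bridge from $z$ to $z$ against $p_\ell(z,z)\,dz$. Its finite-dimensional densities are cyclic products of transition densities, so it is rotation invariant. It is also invariant under vertical shifts, and its mass per unit height is

$$\int p_\ell\big((0,v),(0,v)\big)\,dv=\frac1{\ell\sqrt{2\pi\ell}} .$$

The location and value of the maximum therefore have the constant joint density $(2\pi)^{-1/2}\ell^{-5/2}$.

The same loop measure is obtained by drawing a path from $\mathbb L_{a+b}$ and closing it with a bridge of duration $c$, weighted by $p_c$. By property 3, the density of the maximum at time $b$ is $\mathsf k(a,c,b)$. Hence, for each $c$ and almost every $(a,b)$,

$$\mathsf k(a,c,b)=(2\pi)^{-1/2}(a+b+c)^{-5/2}. \tag{9}$$

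**Step 3: removing the grid.** By a partition of unity, assume that $F\ge0$ is supported in $\prod_i(a_i,b_i)$, where $0<a_0<b_0<a_1<\dots<b_k<1$. Call $[a_i,b_i]$ the $i$th cell. Let $K$ be the closure of the complement of the cells in $[0,1]$. Only increments of $Y$ matter, so we normalize $Y(0)=0$.

For $1\le i\le k$, choose a smooth function $\phi_i$ that equals $0$ on $[0,b_{i-1}]$ and $1$ on $[a_i,1]$. Put

$$\zeta_i=\|\phi_i''\|^{-2}\int\phi_i''\,dY',\qquad Y^\circ=Y-\sum_i\zeta_i\phi_i .$$

The vector $\zeta$ has a Gaussian density $\pi_\zeta$ and is independent of $Y^\circ$. When each $t_i$ lies in its cell, $D_t(Y)=D_t(Y^\circ)+\zeta$. Define

$$R_t=Y^\circ-Y^\circ(t_0)-\sum_iD_t(Y^\circ)_i\,\phi_i .$$

Then

$$\tau^{(n)}(t)=\mathbb E\big[\pi_\zeta(-D_t(Y^\circ));\ R_t\le0\text{ on }\mathbb T_n\big].$$

On the $i$th cell, $R_t=Y^\circ-Y^\circ(t_i)$. So, for a given path, the only $t$ that can contribute is the vector $t^n$ of grid maximizers in the cells.

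Let $M_n$ be the maximum of $R_{t^n}$ over the grid points outside the cells. Let $\nu_n$ be the distribution of $M_n$ weighted by $F(t^n)\pi_\zeta(-D_{t^n}(Y^\circ))$. We have shown that

$$\sum_tF(t)\tau^{(n)}(t)=\nu_n\big((-\infty,0]\big).$$

Almost surely, $t^n$ converges to the vector $t^*$ of maximizers in the cells. These maximizers are the same for $Y$ and $Y^\circ$. By bounded convergence, $\nu_n$ converges weakly to the measure $\nu$ given by

$$\nu(\chi)=\mathbb E\big[F(t^*)\,\pi_\zeta(-D_{t^*}(Y^\circ))\,\chi(\max_KR_{t^*})\big].$$

Let $m_i$ be the maximum of $Y$ on the $i$th cell. For bounded continuous $\chi$, integrating out $\zeta$ shows that

$$\nu(\chi)=\lim_{\varepsilon\downarrow0}(2\varepsilon)^{-k}\,\mathbb E\big[F(t^*)\,\chi(\max_KY-m_0);\ |m_i-m_{i-1}|\le\varepsilon\text{ for all }i\big]. \tag{10}$$

**Step 4: evaluating the limit.** Add a Lebesgue-distributed constant to $Y$. By the Markov property, the resulting measure is $\sqrt{2\pi}$ times the one constructed as follows. Draw the paths on the cells from $\bigotimes_i\mathbb L_{b_i-a_i}$. Join consecutive cells by bridges. Join the outer cells by bridges to states $(y,0)$ at times $0$ and $1$, integrating both heights. Weight every bridge by its transition density.

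Apply property 3 in each cell, and fix $m_0=0$. The expectation in (10) becomes an integral with respect to

$$dt\;dm_1\cdots dm_k\;\prod_i\eta_{t_i-a_i}(dz_i)\,\eta_{b_i-t_i}(dz_i').$$

Apart from the indicator, the integrand is bounded and continuous in the $m_i$. The masses of the measures $\eta$ are bounded on the support of $F$. By dominated convergence, the limit in (10) is obtained by setting every $m_i=0$.

In this representation, the argument of $\chi$ is the maximum of finitely many bridges. Their end heights are nonzero almost everywhere. On a compact subinterval of its open time span, a bridge is a Gaussian multiple of a positive function plus an independent remainder. So its maximum there has no atom, and $\nu(\{0\})=0$.

It follows that $\nu_n((-\infty,0])\to\nu((-\infty,0))$. Requiring all bridges to be negative replaces each $p_c$ by $q_c$. The integral then factors into two terms $\mathsf e$ and $k$ terms $\mathsf k$. By (8) and (9),

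$$\lim_n\sum_tF(t)\tau^{(n)}(t)=\sqrt{2\pi}\,\mathsf e_0^2\int F(t)\,(\ell_0\ell_{k+1})^{-3/4}\prod_{i=1}^k\frac{\ell_i^{-5/2}}{\sqrt{2\pi}}\,dt .$$

For $k=0$, the left side integrates $F$ against the law of the maximizer of $Y$. By (3) and its analogue at $1$, this maximizer lies in $(0,1)$ almost surely. Normalizing its law gives $\sqrt{2\pi}\,\mathsf e_0^2=\sqrt\pi/\Gamma(1/4)^2$. ∎

## Appendix B: Proofs of Lemmas 10–12

*Proof of Lemma 10.* We combine a cover with a local bound, as in [9]–[11].

Since $\mathcal F_0$ is open, the supremum in its MC may be taken over a countable dense subclass. Indeed, a slight dilation of a density moves any data point at the boundary of its support into the interior.

Put $\delta=N^{-2/5}$, and cover the class by $e^{CN^{1/5}}$ Hellinger brackets of size $\delta$. Consider one bracket, with upper function $U$, and let $q=U/\int U$. Every $f$ in it satisfies $f\le4q$ and $\|\sqrt f-\sqrt q\|_2\le2\delta$. Thus $\psi_f=2(\sqrt{f/q}-1)$ satisfies

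$$|\psi_f|\le2,\qquad\mathbb E_q\psi_f\le0,\qquad\mathbb E_q\psi_f^2\le16\delta^2,\qquad\log(f/q)\le\psi_f .$$

The MC of the densities in the bracket is therefore at most $\mathbb Ee^V$, where

$$V=\sup_f\sum_{i=1}^N\big(\psi_f(X_i)-\mathbb E_q\psi_f\big)$$

and the $X_i$ are independent with density $q$.

The $L^2(q)$ bracketing integral of the $\psi_f$ is $\mathcal J=O(\delta^{3/4})$. The maximal inequality [24, Lem. 3.4.2] gives

$$\mathbb EV\le C\big(\sqrt N\,\mathcal J+\mathcal J^2/\delta^2\big)\le CN^{1/5}.$$

Bousquet's inequality [28, Thm. 12.5] gives

$$\log\mathbb Ee^V\le\mathbb EV+C\big(\mathbb EV+N\delta^2\big)\le CN^{1/5}.$$

Summing over the brackets proves the first assertion.

For the second assertion, the Poisson MC is at most

$$\sum_n\mathrm{Comp}_n(\mathcal A)\sup_{\alpha\le\theta N}e^{-\alpha}\frac{\alpha^n}{n!} .$$

Integrating out one observation shows that $\mathrm{Comp}_n$ is nondecreasing in $n$. This bounds the terms with $n\le N$. For $n>N$, the supremum is at most $e^{-c_\theta n}$, so the remaining terms sum to $o(1)$ by the first assertion. ∎

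*Proof of Lemma 11.* We use strong approximation, in the spirit of [29]. By the Komlós–Major–Tusnády theorem [30, Ch. 7, Sec. 5], a unit Poisson process $\mathsf N$ and a Brownian motion $B$ can be coupled so that

$$\Pr(\Xi>C\log N+x)\le Ce^{-cx},\qquad\Xi=\sup_{t\le KN}|\mathsf N_t-t-B_t| .$$

Change time by the primitive of $\lambda$. This produces a Poisson process $\mathsf P$ with intensity $\lambda$ and an isonormal process $\xi$ on $L^2(\lambda\,dx)$. Put

$$A=\sup_\psi\Big[\int\psi\,d\mathsf P-\int(e^\psi-1)\lambda\Big],\qquad A'_r=\sup_\psi\big[\xi(r\psi)-\tfrac12\|r\psi\|^2\big].$$

Then $S(\lambda e^\Psi)=\mathbb Ee^A$ and $W(r\Psi;\lambda)=\mathbb Ee^{A_r'}$.

We have $\int|\psi|^3\lambda=O(1)$. Taylor expansion and integration by parts therefore give

$$|A-A_1'|\le\mathcal E:=C+CN^{-1/6}\,\Xi .$$

The exponent $p'$ conjugate to $p$ is $O(N^{1/7})$. Since $1/7<1/6$, we have $(\mathbb Ee^{p'\mathcal E})^{1/p'}=O(1)$.

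Also $\|\psi\|^2=O(N^{1/3})$, so $(p-1)\|\psi\|^2=O(N^{4/21})$. Consequently,

$$A\le A_p'/p+\mathcal E+CN^{4/21},\qquad A'_{1/p}\le A/p+\mathcal E+CN^{4/21}.$$

Exponentiate and apply Hölder's inequality. Since $S\ge1$ and $W\ge1$, both bounds follow. ∎

*Proof of Lemma 12.* Let $\mathcal P(\alpha,\beta)$ consist of the convex functions that vanish at $0$ and $1$ and have slopes in $[-\alpha,\beta]$. Reflection maps this class isometrically onto $\mathcal P(\beta,\alpha)$. The Minkowski average of the two classes lies in $\mathcal P_{\alpha+\beta}$. By Lemma 1,

$$W(\mathcal P(\alpha,\beta))\le W(\mathcal P_{\alpha+\beta}).$$

Subtracting its chord from a member of $\mathcal C_s$ gives a member of $\mathcal P(i+1,s-i)$ for some integer $0\le i\le s$. So the projection of $\mathcal C_s$ onto the orthogonal complement of the affine functions has Gaussian MC at most $(1+s)W(\mathcal P_{s+1})$.

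The projection of $\mathcal C_s$ onto the affine functions is a segment of length at most $s$. Since $\mathcal C_s$ lies in the orthogonal sum of its two projections,

$$W(\mathcal C_s)\le(1+s)^2\,W(\mathcal P_{s+1}).$$

The lemma now follows from (5). ∎

## References

[1] A. Suzuki, K. Fukuzawa, and K. Yamanishi, "Foundation of calculating normalized maximum likelihood for continuous probability models," arXiv:2409.08387, 2024.

[2] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Peredachi Inf.*, vol. 23, no. 3, 1987.

[3] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] A. Barron, J. Rissanen, and B. Yu, "The minimum description length principle in coding and modeling," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] J. Rissanen, *Information and Complexity in Statistical Modeling*. Springer, 2007.

[6] T. Lau and G. P. T. Choi, "The normalized maximum likelihood for regular non-smooth models: Measure-theoretic foundations and geometric sampling," arXiv:2605.24477, 2026.

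[7] L. Dümbgen and K. Rufibach, "Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency," *Bernoulli*, vol. 15, 2009.

[8] A. K. H. Kim and R. J. Samworth, "Global rates of convergence in log-concave density estimation," *Ann. Statist.*, vol. 44, 2016. Numbering follows arXiv:1404.2298.

[9] M. Opper and D. Haussler, "Worst case prediction over sequences under log loss," in *The Mathematics of Information Coding, Extraction and Distribution*. Springer, 1999.

[10] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Mach. Learn.*, vol. 43, 2001.

[11] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[12] F. Gao and R. A. Vitale, "Intrinsic volumes of the Brownian motion body," *Discrete Comput. Geom.*, vol. 26, 2001.

[13] Z. Kabluchko and D. Zaporozhets, "Intrinsic volumes of Sobolev balls with applications to Brownian convex hulls," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

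[14] P. Groeneboom, G. Jongbloed, and J. A. Wellner, "A canonical process for estimation of convex functions: The 'invelope' of integrated Brownian motion $+t^4$," *Ann. Statist.*, vol. 29, 2001.

[15] S. N. Majumdar, A. Rosso, and A. Zoia, "Time to reach the maximum for a random acceleration process," *J. Phys. A*, vol. 43, 2010.

[16] A. Reymbaut, S. N. Majumdar, and A. Rosso, "The convex hull for a random acceleration process in two dimensions," *J. Phys. A*, vol. 44, 2011.

[17] M. Cule and R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electron. J. Stat.*, vol. 4, 2010.

[18] P. W. Millar, "A path decomposition for Markov processes," *Ann. Probab.*, vol. 6, 1978.

[19] W. Vervaat, "A relation between Brownian bridge and Brownian excursion," *Ann. Probab.*, vol. 7, 1979.

[20] Ya. G. Sinai, "Distribution of some functionals of the integral of a random walk," *Theor. Math. Phys.*, vol. 90, 1992.

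[21] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, 2000.

[22] E. M. Wright, "The asymptotic expansion of the generalized Bessel function," *Proc. London Math. Soc.*, vol. 38, 1935.

[23] I. Bárány, "Sylvester's question: The probability that $n$ points are in convex position," *Ann. Probab.*, vol. 27, 1999.

[24] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[25] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, vol. 18, 1990.

[26] J. Bertoin, "Reflecting a Langevin process at an absorbing boundary," *Ann. Probab.*, vol. 35, 2007.

[27] R. M. Blumenthal, *Excursions of Markov Processes*. Birkhäuser, 1992.

[28] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[29] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Ann. Statist.*, vol. 24, 1996.

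[30] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
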